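# Minimizing regret: a short proof for the general case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rustichini's theorem identifies the payoff that a player can guarantee in a repeated game when he sees only random signals of his opponent's actions. We give a short proof of the theorem, including its uniform estimate on the probability of late deviations. One application of linear programming duality replaces the unobserved payoff by finitely many linear upper bounds, each of which has an unbiased estimate from a single signal. Regret matching on these estimates completes the argument. The same strategy attains the optimal rate $n^{-1/3}$.

**JEL Classification:** C73, D81, D83.

**Keywords:** Regret, Partial Monitoring, Linear Programming Duality.

## 1 Introduction

Hannan [5] proved that a player who observes his opponent's past actions can do as well, in the long run, as if he had been told their frequency beforehand. Auer, Cesa-Bianchi, Freund and Schapire [1] reached the same conclusion for a player who observes only his own payoff. Rustichini [17] found the form the result takes for arbitrary random signals. His proof rests on an approachability theorem of Mertens, Sorin and Zamir [13] for games with a continuum of types, and he asked for a simpler argument that avoids it.

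Several such arguments now exist. All of them must deal with the fact that the worst payoff compatible with a distribution of signals is a nonlinear function of that distribution.

Lugosi, Mannor and Stoltz [11] divide time into blocks. In each block they estimate the distribution of signals, project the estimate on the feasible set, and take an exponentiated subgradient step. A Lipschitz estimate controls the error, and a doubling argument removes the dependence on the horizon. Mannor, Perchet and Stoltz [12] deduce the theorem from a theory of approachability for set-valued payoffs. Lehrer and Solan [10] and Perchet [14] discretize the set of signal distributions and obtain the stronger property of no internal regret. Perchet [15] reaches the optimal rate $n^{-1/3}$ by calibration on a Laguerre diagram, and Kwon and Perchet [8] extend that rate to approachability with partial monitoring.

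The closest work to ours is Lattimore [9]. He uses linear programming to write Rustichini's benchmark as a minimum of finitely many linear functions, and runs mirror descent on weights attached to these functions. In each period the mixed action and the estimator come from a further optimization problem, whose value is bounded through an information ratio.

In this paper we observe that a solution of the dual linear program already contains both a mixed action and an estimator, and that these can simply be averaged with the current weights. The nonlinearity is then removed before play begins. The proof needs no blocks, grids, projection of estimates, continuity estimates, learning rates or restarts. It quotes no theorem on repeated games or on learning: its only outside tools are the basic facts of linear programming and the Hoeffding–Azuma inequality.

We have not found this use of the dual solutions in the literature. The other ingredients are known. The estimator is that of Piccolboni and Schindelhauer [16] and Cesa-Bianchi, Lugosi and Stoltz [4], who treat payoffs that are *equal* to linear functions of the signal distribution; we need only an inequality. The weights are given by the regret matching rule of Hart and Mas-Colell [6], who also applied it to estimated payoffs [7]. Its analysis, reproduced in full below, goes back to Blackwell [2].

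## 2 Description of the game

The model is that of [17]. Players I and II have finite action sets $S$ and $T$, and $B$ is a finite set of signals. We use the same letter for a finite set and its cardinality, and write $\Delta(X)$ for the probabilities on $X$. Player II minimizes the payoff given by a matrix $G\in\mathbb R^{S\times T}$ (called $G^0$ in [17]). We put
$$L=\max\Big\{1,\ \max_{s,t}|G(s,t)|\Big\}.$$
The signaling structure is a map $Q:S\times T\to\Delta(B)$.

In each period $n=0,1,\dots$ the players simultaneously choose $s_n$ and $t_n$, and a signal $b_n$ is drawn from $Q(s_n,t_n)$. A strategy $\sigma$ of player I assigns a mixed action to each history in $(S\times T\times B)^n$. A strategy $\tau$ of player II assigns a mixed action to each history in $(T\times B)^n$. The pair induces a probability $P_{\sigma,\tau}$ on plays. The average payoff and the frequency $f_n\in\Delta(S)$ of player I's actions are
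$$g_n=\frac1{n+1}\sum_{m=0}^nG(s_m,t_m),\qquad f_n(s)=\frac{\#\{m\le n:s_m=s\}}{n+1}.\tag{2.1}$$

We regard $Q$ as a matrix with rows indexed by $s$ and columns indexed by $(t,b)$. Thus for $x\in\mathbb R^S$ and $\lambda\in\mathbb R^{T\times B}$,
$$(xQ)(t,b)=\sum_s x(s)\,Q(s,t)(b),\qquad (Q\lambda)(s)=\sum_{t,b}Q(s,t)(b)\,\lambda(t,b).\tag{2.2}$$
Inequalities between vectors, and the positive part $v^+$, are taken coordinatewise. The norm $\|\cdot\|$ is Euclidean.

## 3 Minimizing Regret: the Main Result

Player II cannot tell apart two mixed actions $x,x'$ with $xQ=x'Q$. Rustichini's benchmark is accordingly
$$\Phi_Q(x)=\max_{\{x'\in\Delta(S)\,:\,x'Q=xQ\}}\ \min_{y\in\Delta(T)}x'Gy,\tag{3.3}$$
and the *regret* at period $n$ is $\rho_n=g_n-\Phi_Q(f_n)$.

**Theorem 3.1 (Rustichini)** *Whatever the signaling structure, player II has a strategy under which $\limsup_n\rho_n\le0$ almost surely, against every strategy of player I.*

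This is Theorem 3.2 of [17]. Its precise form, Proposition 5.6 of [17], says more. The convergence is uniform in player I's strategy, and the probability of a deviation after period $n$ can be made to vanish at any prescribed subexponential speed. We prove that form as Proposition 5.4.

The proof turns on one notion. An *observable bound* is a pair $(y,\lambda)\in\Delta(T)\times\mathbb R^{T\times B}$ such that
$$Gy\le Q\lambda.\tag{3.4}$$
In words, whatever player I does, the payoff of the mixed action $y$ is at most a fixed linear function of the distribution of signals. We shall see that $\Phi_Q(x)$ is the minimum of $xQ\lambda$ over a fixed finite list of observable bounds.

### 3.1 Examples

Suppose first that the signal is player II's payoff, as in [1]. For $j\in T$, let $y_j$ be the pure action $j$, and let $\lambda_j(t,b)$ equal $b$ if $t=j$ and $0$ otherwise. Then $Gy_j=Q\lambda_j$, and $\Phi_Q(x)=\min_j xQ\lambda_j$ is Hannan's benchmark.

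Suppose next that there is a single signal, so that player II learns nothing. Then $\Phi_Q$ is constant and equal to the value $v$ of the matrix game $G$. One observable bound suffices: take an optimal mixed action $y$, and $\lambda\equiv v/T$.

Finally, let player II have one action, with payoffs $0,1,0$ against three actions of player I. Let $B=\{0,1\}$, and let these three actions produce signal $1$ with probabilities $0,\frac12,1$. If $x$ produces signal $1$ with probability $q$, then
$$\Phi_Q(x)=\min\{2q,\ 2(1-q)\}.$$
This is the nonlinearity mentioned in the introduction. We handle it by listing the one action twice, once with $Q\lambda_1=(0,1,2)$ and once with $Q\lambda_2=(2,1,0)$.

The last example also shows why the theorem is one-sided, as it is in the precise formulation of [17]. If player I alternates between his first and third actions, then $\rho_n\to-1$.

## 4 Preliminaries

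We use two textbook results.

### 4.1 Linear programming

Let $\mathcal P=\{v:Av\ge a\}$ be a polyhedron. There is a finite set $V\subset\mathcal P$, depending only on $\mathcal P$, such that
$$\min_{v\in V}\langle d,v\rangle=\min_{v\in\mathcal P}\langle d,v\rangle=\max\{\langle \xi,a\rangle:\xi\ge0,\ \xi A=d\}\tag{4.5}$$
for every $d$ for which the program on the right is feasible and bounded. The second equality is the duality theorem. The first holds because $\mathcal P$ is the sum of a cone and the convex hull of a finite set $V$. See [18], Chapter 7.

### 4.2 The Hoeffding–Azuma inequality

Let $(\mathcal F_m)$ be a filtration. For $0\le m\le n$, let $X_m$ be $\mathcal F_{m+1}$-measurable with $|X_m|\le K$. Then for every $u>0$,
$$P\Big(\sum_{m=0}^n\big(X_m-E[X_m\mid\mathcal F_m]\big)>K\sqrt{2(n+1)u}\Big)\le e^{-u}.\tag{4.6}$$
See [3], Lemma A.7.

## 5 Proof of the Main Result

**Outline of the proof**

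i. Section 5.1 writes $\Phi_Q$ as a minimum over finitely many observable bounds.

ii. Section 5.2 applies regret matching to these bounds and estimates the regret at a fixed period.

iii. Section 5.3 chooses how often to experiment and sums the estimate over the periods.

### 5.1 The observable bounds

**Lemma 5.1** *There is a finite family $(y_j,\lambda_j)_{j\in J}$ of observable bounds such that*
$$\Phi_Q(x)=\min_{j\in J}\,xQ\lambda_j\quad\text{for every }x\in\Delta(S).\tag{5.7}$$

**Proof.** The observable bounds form a polyhedron $\mathcal P$ that does not depend on $x$. Consider the problem of minimizing $xQ\lambda$ over $(y,\lambda)\in\mathcal P$. Attach a multiplier $x'\ge0$ to the constraint $Q\lambda-Gy\ge0$, and a free multiplier $z$ to the constraint $\sum_ty(t)=1$. Since $\lambda$ is free and $y\ge0$, the dual program is
$$\max\{z:\ x'\ge0,\ \ x'Q=xQ,\ \ z\le(x'G)(t)\text{ for all }t\in T\}.$$
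Summing the equations $x'Q=xQ$ over $b$, for one fixed $t$, gives $\sum_sx'(s)=1$. The dual is therefore the maximization in (3.3). It is feasible (take $x'=x$), and its value is $\Phi_Q(x)$. The finite set $V$ in (4.5) is the required family. ∎

Fix such a family. Write $c_j=Q\lambda_j\in\mathbb R^S$, and let
$$M=\max\Big\{L,\ T\max_{j,t,b}|\lambda_j(t,b)|\Big\}.$$
Then $Gy_j\le c_j$ and $|c_j(s)|\le M$.

### 5.2 The strategy

The only parameter is a nonincreasing sequence $\gamma_n\in(0,1]$ of probabilities of experimenting. Let $\bar\gamma_n$ be the average of $\gamma_0,\dots,\gamma_n$.

Player II keeps a vector $R_n\in\mathbb R^J$, starting from $R_{-1}=0$. In period $n$ he takes weights $w_n\in\Delta(J)$ proportional to $R_{n-1}^+$, or uniform weights if $R_{n-1}^+=0$. He draws $t_n$ from
$$p_n(t)=(1-\gamma_n)\sum_jw_n^j\,y_j(t)+\frac{\gamma_n}{T}.\tag{5.8}$$
After seeing $b_n$ he computes
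$$\hat c_n^{\,j}=\frac{\lambda_j(t_n,b_n)}{p_n(t_n)},\qquad r_n^j=\langle w_n,\hat c_n\rangle-\hat c_n^{\,j},\qquad R_n=R_{n-1}+r_n.\tag{5.9}$$
These rules use only his own actions and signals, so they define a strategy $\tau$.

**Lemma 5.2** *For every strategy $\sigma$ of player I, every $n\ge0$ and every $u>0$,*
$$P_{\sigma,\tau}\left(\rho_n>2L\bar\gamma_n+\frac{2M(\sqrt J+\sqrt{8u})}{\gamma_n\sqrt{n+1}}\right)\le Je^{-u}.\tag{5.10}$$

**Proof.** Put $X_m^j=G(s_m,t_m)-c_j(s_m)-r_m^j$. By (5.7),
$$(n+1)\rho_n=\max_j\sum_{m=0}^n\big(G(s_m,t_m)-c_j(s_m)\big)=\max_j\Big(R_n^j+\sum_{m=0}^nX_m^j\Big).\tag{5.11}$$
For $m\le n$ we have $p_m(t)\ge\gamma_n/T$, and hence
$$|\hat c_m^{\,j}|\le M/\gamma_n,\qquad |r_m^j|\le 2M/\gamma_n,\qquad |X_m^j|\le4M/\gamma_n.$$
We bound the two terms on the right of (5.11) in turn.

*The first term is small on every play.* By (5.9), $r_m$ is orthogonal to $w_m$, and so to $R_{m-1}^+$. Since $R_m\le R_{m-1}^++r_m$,
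$$\|R_m^+\|^2\le\|R_{m-1}^++r_m\|^2=\|R_{m-1}^+\|^2+\|r_m\|^2.$$
Therefore, for every $j$,
$$R_n^j\le\Big(\sum_{m=0}^n\|r_m\|^2\Big)^{1/2}\le\frac{2M\sqrt{J(n+1)}}{\gamma_n}.\tag{5.12}$$

*The second term has small drift.* Let $\mathcal F_m$ be generated by $s_m$ and the play before period $m$, and write $E_m=E[\,\cdot\mid\mathcal F_m]$. Given $\mathcal F_m$, the pair $(t_m,b_m)$ equals $(t,b)$ with probability $p_m(t)Q(s_m,t)(b)$. Thus $E_m\hat c_m^{\,j}=c_j(s_m)$. Using $c_i\ge Gy_i$ and then (5.8), we get
$$\begin{aligned}E_mX_m^j&=(Gp_m)(s_m)-\sum_iw_m^i\,c_i(s_m)\\&\le\sum_tG(s_m,t)\Big(p_m(t)-\sum_iw_m^i\,y_i(t)\Big)\le2L\gamma_m.\end{aligned}\tag{5.13}$$
By (4.6) and a union bound, outside an event of probability at most $Je^{-u}$ we have, for all $j$,
$$\sum_{m=0}^nX_m^j\le2L(n+1)\bar\gamma_n+\frac{4M\sqrt{2(n+1)u}}{\gamma_n}.$$
Substituting this and (5.12) into (5.11) gives (5.10). ∎

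Theorem 3.1 already follows. Take $\gamma_n=(n+1)^{-1/3}$ and $u=2\log(n+2)$, and apply the Borel–Cantelli lemma.

### 5.3 Final Step

It remains to obtain the precise form of the theorem. Let
$$C=\{(z,x)\in\mathbb R\times\Delta(S):z\le\Phi_Q(x)\},$$
and let $d_n$ be the Euclidean distance from $(g_n,f_n)$ to $C$. The following notion is the one used in [17], Definition 5.5.

**Definition 5.3** Call $C$ *approachable* if, given any sequence $\varepsilon_n\to0$, one can find a strategy $\tau$ and numbers $2\ge\delta_0\ge\delta_1\ge\cdots$ tending to zero with the following property. The last deviation time $N=\sup\{n:d_n>L\delta_n\}$, where $\sup\emptyset=0$, satisfies
$$P_{\sigma,\tau}(N\ge n)\le e^{-n\varepsilon_n}\quad\text{for all }\sigma\text{ and all }n\ge0.\tag{5.14}$$

**Proposition 5.4** *Player II can approach $C$ in the sense of Definition 5.3. Moreover, (5.14) still holds if $d_n$ is replaced by $\rho_n^+$ in the definition of $N$.*

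**Proof.** The point $(g_n-\rho_n^+,f_n)$ lies in $C$, so $d_n\le\rho_n^+$. It is thus enough to prove the second assertion. Set
$$u_n=\max_{0\le k\le n}k\varepsilon_k+\log\big(J(n+1)(n+2)\big),\qquad a_n=\frac{2M(\sqrt J+\sqrt{8u_n})}{\sqrt{n+1}}.$$
Then $u_n>0$. Since $\varepsilon_n\to0$, we have $u_n=o(n)$, and so $a_n\to0$. Define
$$\gamma_n=\min\Big\{1,\ \sup_{m\ge n}\sqrt{a_m}\Big\},\qquad \delta_n=\min\Big\{2,\ \sup_{m\ge n}\Big(2\bar\gamma_m+\frac{a_m}{L\gamma_m}\Big)\Big\}.$$
Both sequences are positive and nonincreasing. Clearly $\gamma_n\to0$. Also $\delta_n\to0$, because $\bar\gamma_m\to0$ and $a_m/\gamma_m\le\max\{a_m,\sqrt{a_m}\}$.

Let $\tau$ be the strategy of Section 5.2 with these $\gamma_n$. For every $\sigma$ and $m$,
$$P_{\sigma,\tau}(\rho_m>L\delta_m)\le Je^{-u_m}.$$
Indeed, if $\delta_m=2$ the event is empty, since $\rho_m\le2L$. Otherwise $L\delta_m\ge2L\bar\gamma_m+a_m/\gamma_m$, and Lemma 5.2 applies. Hence, for $n\ge1$,
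$$P_{\sigma,\tau}(N\ge n)\le\sum_{m\ge n}Je^{-u_m}\le e^{-n\varepsilon_n}\sum_{m\ge n}\frac1{(m+1)(m+2)}\le e^{-n\varepsilon_n}.$$
For $n=0$ the right side of (5.14) equals $1$. ∎

## 6 Conclusion

The general case needs only one step beyond the case of observed payoffs: Lemma 5.1, which supplies a finite list of observable bounds to take the place of the pure actions.

The argument also gives the speed of convergence, another question raised in [17]. Let $\eta_m=M/(Tp_m(t_m))$. Then
$$|r_m^j|\le2\eta_m,\qquad |X_m^j|\le2M+2\eta_m,\qquad E_m\eta_m^2=\frac{M^2}{T^2}\sum_t\frac1{p_m(t)}\le\frac{M^2}{\gamma_m}.$$
So for $m\le n$ we have $E[(r_m^j)^2]\le4M^2/\gamma_n$ and $E[(X_m^j)^2]\le16M^2/\gamma_n$. Let $Z_n\in\mathbb R^J$ be the martingale $\sum_{m\le n}(X_m-E_mX_m)$. Its increments are orthogonal, so $E\|Z_n\|^2\le16M^2J(n+1)/\gamma_n$. By (5.11)–(5.13),
$$(n+1)\rho_n^+\le2L(n+1)\bar\gamma_n+\Big(\sum_{m=0}^n\|r_m\|^2\Big)^{1/2}+\|Z_n\|.$$
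Taking expectations and using Jensen's inequality gives
$$E_{\sigma,\tau}\,\rho_n^+\le2L\bar\gamma_n+6M\sqrt{\frac{J}{(n+1)\gamma_n}}.$$
With $\gamma_n=(n+1)^{-1/3}$ we have $\bar\gamma_n\le\frac32\gamma_n$. Therefore, for every $\sigma$ and $n$,
$$E_{\sigma,\tau}\,\rho_n^+\le\big(3L+6M\sqrt J\big)(n+1)^{-1/3}.\tag{6.15}$$
This recovers the rate first obtained by Perchet [15]. The exponent cannot be improved in general [4].

The gain is in the simplicity of the proof. The family $J$ may be large, and we make no claim about computational efficiency or the best constants. The longer arguments cited in the introduction also yield results that we do not address: efficient algorithms [11], internal regret [10, 14, 15], approachability of other sets [8, 12], and the optimal exponent for each individual game [9].
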